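# How Much Proxy Noise Can $k$ Verifier Calls Cancel?

Claude

*Autonomous unpublished manuscript*

## Abstract

A better reward model and a reranked shortlist both lower Best-of-$N$ regret. How wide must the shortlist be to stand in for the better model? In two noise models, and with no prior on the gold rewards, we show that $N^{\alpha+o(1)}$ candidates reranked by the gold cancel a fraction $\alpha$ of the proxy's noise variance.

In the first model the proxy residual is Gaussian with a known, arbitrary covariance. We build a list of at most $k$ candidates from the proxy scores. Except with probability $k^{-\varepsilon^2/3}$, it contains a candidate distributed exactly as the pick of a proxy whose covariance is multiplied by $1-(1-\varepsilon)^2\log k/\log N$.

In the second model the proxy averages $n$ independent, unbiased score vectors in $[0,1]^N$ with a common unknown law. A list of about $N^{\alpha+\varepsilon}$ candidates leaves no more regret than Best-of-$N$ with $n/(1-\alpha)$ vectors, up to a remainder that is $o(\sqrt{\log N/n})$ as $N$ and $n/\log N$ grow.

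Both comparisons hold on every instance. The exponent $\alpha$ is optimal in the worst case, even for adaptive verification with an unverified fallback. In the Gaussian model, any rule that ignores the covariance, including the top-$k$ list, can need a constant fraction of all $N$ candidates.

## 1 Introduction

A noisy proxy makes Best-of-$N$ pass over good candidates. One can reduce the noise, by collecting more labels or averaging more judges. One can also keep the proxy and send a shortlist to an expensive verifier. Anonymous (2026) identifies the most that the second remedy can gain on a given shortlist and measures how that gain grows with width. The certificates of that paper bound the loss inside the shortlist. They take as an input the admission loss, which comes from leaving better candidates outside it. How many verifier calls does it take to match a given improvement of the proxy, and which candidates should receive them?

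We answer by comparing two pipelines on the same candidates and gold rewards. One reranks a shortlist built from the available proxy. The other runs Best-of-$N$ with a proxy whose noise variance is smaller by a factor $1-\alpha$. The comparison is made instance by instance, so the shortlist must do well wherever the better proxy does.

For independent Gaussian residuals and a single good candidate, a tail calculation suggests a width of $N^\alpha$. Correlation breaks this calculation, because one error shared by many candidates can fill the top of the ranking. We show that the same exponent suffices for every covariance and every gold vector, provided the shortlist is drawn from a suitable forecast of the better proxy's pick.

**Contributions.**

- **The exchange rate.** For Gaussian residuals with known covariance, $k$ calls to the gold cancel a fraction $(1-o(1))\log k/\log N$ of the variance. The failure probability vanishes as $k$ grows, uniformly in $N$, the covariance and the gold (Theorem 3.1).
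- **A distribution-free form.** For averages of bounded, unbiased scores with unknown law, about $N^{\alpha+\varepsilon}$ calls are worth multiplying the sample size by $1/(1-\alpha)$, up to an explicit additive remainder (Theorem 3.2). This covers empirical risk minimisation over any finite class with bounded loss.
- **Matching lower bounds.** No adaptive procedure guarantees a smaller exponent in either model. In the Gaussian model, ignoring the covariance raises the worst-case exponent from $\alpha$ to one (Theorem 5.1).

## 2 Related Work and Positioning

**Shortlists and verification.** Subset selection and ordinal optimisation screen alternatives by noisy scores (Gupta, 1965; Ho et al., 1992). Dughmi et al. (2026) compete with the best distribution-aware verification policy when success is monotone in the score. Huang et al. (2025) and Di et al. (2026) bound regret through proxy error and coverage. Oettershagen (2026) bounds strong-oracle calls by the number of near-ties. Our comparator is a better proxy on the same instance, whose scores the algorithm never sees.

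**Exchange rates.** The closest results assume a law for the gold. For i.i.d. Gaussian proxy-gold pairs, Reddy M & Karmakar (2026) trade proxy correlation against the number of generations. Under a centred Gaussian prior, Wüthrich et al. (2021) show that $k$ adaptive evaluations asymptotically attain a fraction $\sqrt{\log k/\log N}$ of the expected maximum. They also show that policies ignoring the prior cannot guarantee this. Mahdian et al. (2022) allow adversarial values, as we do, and approximate the minimax regret of a single pick under known independent noises. For a codebook that is decodable at the lower noise level, the exponent $\alpha$ reflects the concavity of mutual information in the signal-to-noise ratio (Guo et al., 2005). We know of no earlier result that trades list size against noise at the optimal exponent for arbitrary gold vectors and arbitrary correlations.

**Techniques.** Our moving exponent follows the martingale proof of hypercontractivity by Neveu (1976). The weight update resembles stochastic localisation (Eldan, 2013), with a mixing step like that of Herbster & Warmuth (1998). Controlling total weight by a first-order optimality condition is familiar from e-values (Grünwald et al., 2024). We also use co-coercivity of smooth convex functions (Nesterov, 2004), Poisson matching (Li & Anantharam, 2021) and Lindeberg replacement for a smoothed maximum (Chatterjee, 2005). The new ingredients are the forecast of Section 4 and its contraction bound.

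## 3 The Exchange Rate and Its Two Guarantees

**Setup.** Fix a prompt and a draw of $N\ge2$ candidates, with gold rewards $x\in\mathbb R^N$ and proxy scores $\widehat R$. The vector $x$ is fixed and unknown. The *pick* is $\arg\max_i\widehat R_i$, with ties going to the smallest index. A shortlist $S$ is chosen without gold calls and then reranked by the gold. Its *unrecoverable regret* is
$$U(S)=\mathbb E\Big[\max_i x_i-\max_{i\in S}x_i\Big].$$
When $S$ contains the pick, Best-of-$N$ regret minus $U(S)$ is the oracle ceiling of Anonymous (2026). Logarithms are natural, and all proofs are in Section A.

**Gaussian residuals.** Let $\widehat R=x+\xi$ with $\xi\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is known and may be singular. The better proxy's pick and regret are
$$I_\alpha=\arg\max_i\big(x_i+\sqrt{1-\alpha}\,\xi_i\big),\qquad \Delta_\alpha=\max_i x_i-\mathbb E\,x_{I_\alpha}.$$

**Theorem 3.1 (Exchange rate under Gaussian residuals).** *Let $2\le k\le N$ and $0<\varepsilon\le3/4$, and put*
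$$\alpha=(1-\varepsilon)^2\,\frac{\log k}{\log N},\qquad\delta=k^{-\varepsilon^2/3}.$$
*There is a randomised rule that maps $(\widehat R,\Sigma)$ to a list $S$ of at most $k$ candidates with the following property. For every $x$, the list can be coupled with an index $J$ distributed as $I_\alpha$ so that $\Pr[J\notin S]\le\delta$. Consequently, for every set $G$ of candidates,*
$$\Pr[S\cap G\ne\varnothing]\ \ge\ \Pr[I_\alpha\in G]-\delta,\tag{1}$$
*and, with $\sigma^2=\max_{i,j}\operatorname{Var}(\xi_i-\xi_j)$,*
$$U(S\cup\{\text{pick}\})\ \le\ \Delta_\alpha+\sigma\delta\sqrt{2\log(N/\delta)}.\tag{2}$$

The set $G$ need not be related to $x$. Equation (1) therefore also covers a biased proxy and a pass/fail gold: let $x$ be the proxy's mean and $G$ the set of correct candidates. The comparator then has the same bias and less variance.

The model holds exactly for a linear reward fitted by least squares to labels with Gaussian noise of known variance. Labelling every design point twice halves $\Sigma$. In that setting, $N^{1/2+o(1)}$ verifier calls stand in for a doubled training set.

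**Scores with an unknown law.** Now let $Z_1,\dots,Z_n\in[0,1]^N$ be i.i.d. score vectors with mean $x$, and let $\widehat R$ be their average. The coordinates of a vector may depend on each other in any way. Write $\Delta^{(m)}$ for the expected regret of the pick from an average of $m$ such vectors.

**Theorem 3.2 (Exchange rate under bounded scores).** *For all $\alpha,\varepsilon\in(0,1)$ there are constants $C,c_0>0$ with the following property. For all $N\ge2$ and $n\ge1$, a randomised rule maps $Z_1,\dots,Z_n$ to a list $S$ of at most $\lceil N^{\alpha+\varepsilon}\rceil+1$ candidates such that, for every law on $[0,1]^N$,*
$$U(S)\ \le\ \Delta^{(\lfloor n/(1-\alpha)\rfloor)}+C\Big(\frac{\log N}{n}\Big)^{2/3}+\frac{C\,N^{-c_0}}{\sqrt n}.\tag{3}$$

As $N$ and $n/\log N$ grow, worst-case Best-of-$N$ regret has order $\sqrt{\log N/n}$, and both remainders are of smaller order. The rule is not told the covariance.

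Taking $Z_s(i)$ to be one minus the loss of hypothesis $i$ on example $s$ turns the pick into the empirical risk minimiser. Up to the same remainders, the best member of a list of about $N^{1/2+\varepsilon}$ hypotheses is then as good in expectation as empirical risk minimisation on twice the data.

## 4 How Is the Shortlist Built?

We describe the Gaussian rule. Section A.3 runs a discrete version on the score vectors themselves.

**The two proxies as one path.** Put $T=1-\alpha$ and write $T\Sigma=AA^\top$, where $A$ has full column rank and rows $a_i$. Decompose $x=\mu+Au$ with $\mu$ orthogonal to the range of $A$. The proxy reveals $\mu$ and
$$W_T:=TA^{+}\widehat R\sim\mathcal N(Tu,TI),$$
where $A^+$ is the pseudoinverse. Filling in an independent Brownian bridge gives the rule a path $W_t=tu+B_t$ on $[0,T]$, with $B$ a standard Brownian motion. If the path were continued to time one, $\arg\max(\mu+AW_1)$ would have the law of $I_\alpha$.

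Candidate $i$ wins on the convex cell $C_i=\{w:\arg\max(\mu+Aw)=i\}$. Discard candidates whose cells are null, since they almost surely do not win. If only one candidate remains, return it. Otherwise, project onto the span of the differences $a_i-a_j$ of the remaining rows, which does not change the winner among them. We may thus assume that these differences span the space and that every cell has positive volume.

**The target.** For a standard Gaussian vector $g$, let $P_i(\tau,w)=\Pr[w+\sqrt\tau g\in C_i]$. With $\tau=1-t$, the conditional law of the eventual winner is
$$p_i(t)=P_i(\tau,X_t),\qquad X_t=W_t+\tau u=u+B_t.$$
The rule cannot compute $p(t)$, because $u$ is unknown. It keeps a probability vector $\pi(t)$ instead. We measure the mismatch by
$$M_\kappa(p,\pi)=\sum_ip_i^{1+\kappa}\pi_i^{-\kappa},$$
so that $\kappa^{-1}\log M_\kappa$ is the Rényi divergence of order $1+\kappa$.

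**The forecast.** Fix $0<\lambda\le1/4$, and define $\kappa=\kappa(t)$ by
$$\frac1\kappa=3+\frac\tau\alpha\Big(\frac1\lambda-3\Big).$$
It increases to $\kappa(T)=\lambda$. At each time, fit the centre whose winner law best explains the current weights:
$$c=\arg\max_w\sum_i\pi_i\log P_i(\tau,w),\qquad q_i=P_i(\tau,c),\qquad\theta_i=\nabla\log P_i(\tau,c).$$
Then update
$$d\pi_i=\pi_i\Big\langle\theta_i,\ dW_t-\frac{c-W_t}{\tau}\,dt\Big\rangle+\frac{1-2\kappa}{\tau}\,(q_i-\pi_i)\,dt.\tag{4}$$
The first term rewards candidates favoured by the unexpected part of the new observation. The second pulls the weights towards the fitted winner law.

**Proposition 4.1 (Contraction of the forecast).** *Let $0<\alpha<1$ and $0<\lambda\le1/4$. From any positive probability vector $\pi(0)$, Equation (4) has a solution in the open simplex on $[0,T]$. For every $u$,*
$$\mathbb E\,M_\lambda\big(p(T),\pi(T)\big)\le M_{\kappa_0}\big(p(0),\pi(0)\big),\qquad\kappa_0=\frac{\lambda\alpha}{1-3\lambda(1-\alpha)}.$$

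From uniform weights the initial divergence is at most $\log N$. For small $\lambda$, the proposition reduces this bound to about $\alpha\log N$.

**The list.** Start from uniform weights and run (4). Draw independent standard exponentials $E_i$, and keep the $k$ candidates with the smallest $E_i/\pi_i(T)$, or all of them if fewer remain.

The contraction also gives an information inequality.

**Corollary 4.2 (Conditional data processing).** *Let the gold $x$ have any law on $\mathbb R^N$, let $\Sigma$ be nonsingular, and let $0<\alpha<1$. Put $Y=x+\sqrt{1-\alpha}\,\xi'$ and $\widehat R=Y+\sqrt\alpha\,\xi''$, where $\xi',\xi''\sim\mathcal N(0,\Sigma)$ are independent of each other and of $x$. Then $I=\arg\max_iY_i$ satisfies*
$$\mathcal I(I;x\mid\widehat R)\le\alpha\,\mathcal I(I;x),$$
*where $\mathcal I$ denotes mutual information.*

## 5 What No Second Stage Can Do

A *$k$-call procedure* sees the scores, adaptively queries the gold of at most $k$ candidates, and returns any candidate, verified or not. This class includes reranked lists of $k$ candidates and the runners-up rule of Anonymous (2026).

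**Theorem 5.1 (Lower bounds).** *Fix $0<\varepsilon<\alpha<1$.*

1. *Let $\Sigma$ be the identity, $N\to\infty$ and $k\le N^{\alpha-\varepsilon}$. For every $k$-call procedure there is a gold vector on which $I_\alpha$ is the unique best candidate with probability $1-o(1)$, while the procedure returns that candidate with probability $o(1)$.*
2. *In the bounded model, let $N\to\infty$, $n/\log N\to\infty$ and $k\le N^{\alpha-\varepsilon}$. For every $k$-call procedure there is a law under which its expected regret exceeds $\Delta^{(\lfloor n/(1-\alpha)\rfloor)}$ by $\Omega(\sqrt{\log N/n})$.*
3. *For every $\delta>0$ there is $c_1=c_1(\alpha,\delta)>0$ such that the following holds whenever $k+1\le c_1N$. For every $k$-call procedure that sees $\widehat R$ but not $\Sigma$, there is a Gaussian instance with unit residual variances on which $I_\alpha$ is the unique best candidate with probability at least $1-\delta$, while the procedure returns that candidate with probability at most $\delta$.*

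Parts 1 and 2 show that adaptivity and a fallback do not improve the worst-case exponent. Part 3 separates our shortlist from the top-$k$ list, at $N^{\alpha+o(1)}$ calls against $\Omega(N)$.

## 6 Conclusion

In both noise models, $N^{\alpha+o(1)}$ gold calls substitute for removing a fraction $\alpha$ of the proxy's noise variance, up to the stated remainders. No smaller exponent works on every instance. Reaching this rate requires a shortlist that uses the correlations of the proxy's errors.

The results concern large widths and an exact verifier. Their remainders are not small at the widths of up to sixteen measured by Anonymous (2026). They compare with a reduction in variance and promise no reduction in bias. We have not analysed the rules' running time or tested them on reward models.

## A Proofs

### A.1 Three lemmas

Write $|v|_Q^2=v^\top Qv$.

**Lemma A.1 (Smoothed log-concave functions).** *Let $\varphi:\mathbb R^d\to[0,1]$ be log-concave and let $\gamma\sim\mathcal N(0,Q)$. Suppose that $P(w)=\mathbb E\varphi(w+\gamma)$ is positive and differentiable. For two points $X$ and $c$, put*
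$$p=P(X),\quad q=P(c),\quad r=P\big(\tfrac{X+c}2\big),\quad h=\nabla\log P(X),\quad\theta=\nabla\log P(c).$$
*Then*
$$\langle\theta,X-c\rangle\ge\log\frac pq+\frac12|h-\theta|_Q^2,\tag{5}$$
$$\frac12|h-\theta|_Q^2\le2\log\frac pq+4\log\frac rp.\tag{6}$$

*Proof.* Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log P$ is concave. A Gaussian change of measure gives
$$\log P(X+Qv)+\tfrac12|v|_Q^2=\log\mathbb E\big[\varphi(X+\gamma)e^{\langle v,\gamma\rangle}\big],$$
which is convex in $v$. The two tangent inequalities yield
$$\log p+\langle h,Qv\rangle-\tfrac12|v|_Q^2\ \le\ \log P(X+Qv)\ \le\ \log q+\langle\theta,X+Qv-c\rangle.$$
Taking $v=h-\theta$ proves (5).

Let $\bar\theta$ be the gradient of $\log P$ at the midpoint. Apply (5) to $X$ and the midpoint, then to $c$ and the midpoint, and add the results:
$$0\ge\log\frac{pq}{r^2}+\tfrac12|h-\bar\theta|_Q^2+\tfrac12|\theta-\bar\theta|_Q^2\ge\log\frac{pq}{r^2}+\tfrac14|h-\theta|_Q^2.$$
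This is (6). ∎

**Lemma A.2 (Exponential race).** *Let $p$ be a positive probability vector and $\pi$ a positive vector. For independent standard exponentials $E_i$, let $S$ hold the $k$ indices with the smallest $E_i/\pi_i$, and let $J$ minimise $E_i/p_i$. Then $J$ has law $p$ and, for $0<\lambda\le1$,*
$$\Pr[J\notin S]\le(\|\pi\|_1/k)^\lambda\,M_\lambda(p,\pi).$$

*Proof.* The index $J$ has law $p$, and $y=E_J/p_J$ is a standard exponential independent of $J$. Given $J=i$ and $y$, each other $E_j$ is $p_jy$ plus a standard exponential. Index $j$ precedes $i$ only if $E_j\le\pi_jyp_i/\pi_i$, which has conditional probability at most $\pi_jyp_i/\pi_i$.

Given $J=i$, the expected number of predecessors is therefore at most $\|\pi\|_1p_i/\pi_i$. By Markov's inequality,
$$\Pr[J\notin S\mid J=i]\le\min\Big\{1,\frac{\|\pi\|_1p_i}{k\pi_i}\Big\}\le\Big(\frac{\|\pi\|_1p_i}{k\pi_i}\Big)^\lambda.$$
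Averaging over $i$ completes the proof. ∎

**Lemma A.3 (The pick on a rare event).** *Let $\widehat R=x+\xi$, where $\mathbb Ee^{s(\xi_i-\xi_j)}\le e^{s^2\sigma^2/2}$ for all $i,j,s$. If an event $\mathcal F$ has probability at most $\delta\le1$, then*
$$\mathbb E\big[(\max_ix_i-x_{\rm pick})\mathbf 1_{\mathcal F}\big]\le\sigma\delta\sqrt{2\log(N/\delta)}.$$

*Proof.* Let $i^\star$ be gold-best. The pick's regret is at most $D=\max_i(\xi_i-\xi_{i^\star})$. For $s>0$, Jensen's inequality gives $e^{s\mathbb E[D\mid\mathcal F]}\le Ne^{s^2\sigma^2/2}/\Pr[\mathcal F]$. Optimise over $s$, and use that $y\sqrt{\log(N/y)}$ increases on $(0,1]$ for $N\ge2$. ∎

### A.2 Gaussian residuals

**Proof of Proposition 4.1.** We first define the process up to a possible exit from the open simplex. We then show that the mismatch is a supermartingale, which also rules out the exit.

*The fitted centre.* Each $\log P_i$ is smooth, concave in $w$ and non-positive. Fix $v\ne0$. The numbers $\langle a_i,v\rangle$ are not all equal, and we consider the union of the cells for which this number is largest. That union meets every line parallel to $v$ in a half-line pointing along $v$. Its Gaussian probability therefore has a positive derivative in direction $v$ and tends to one along that direction.

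It follows that some $\log P_i$ tends to $-\infty$ along $v$. The concave function $\sum_i\pi_i\log P_i$ thus tends to $-\infty$ along every ray, and it has a maximiser.

It also follows that some $\partial_vP_i$ is non-zero at each point. Differentiating $\sum_iP_i=1$ twice gives
$$\sum_iP_i\,\partial_v^2\log P_i=-\sum_iP_i(\partial_v\log P_i)^2<0.$$
All the $\partial_v^2\log P_i$ are non-positive and at least one is negative, so $\sum_i\pi_i\log P_i$ has a negative definite Hessian. Its maximiser $c$ is unique and satisfies $\sum_i\pi_i\theta_i=0$. By the implicit function theorem, $c$ is smooth in $(\tau,\pi)$.

The coefficients of (4) are consequently smooth and tangent to the simplex. The equation has a unique strong solution until $\pi$ leaves every compact subset of the open simplex. The laws of $W$ on $[0,T]$ are equivalent for all $u$, so one functional of the path gives the solution for every $u$.

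*The drift of one term.* Fix $u$, and put $h_i=\nabla\log P_i(\tau,X_t)$ and $r_i=P_i(\tau,(X_t+c)/2)$. The heat equation and the definition of $X_t$ give
$$dp_i=p_i\langle h_i,dB\rangle,\qquad dW-\frac{c-W}{\tau}dt=dB+\frac{X-c}{\tau}dt.$$
Let $M_i=p_i^{1+\kappa}\pi_i^{-\kappa}$. By Itô's formula its drift is $M_ib_i$, where
$$b_i=\kappa'\log\frac{p_i}{\pi_i}-\frac\kappa\tau\langle\theta_i,X-c\rangle-\frac{\kappa(1-2\kappa)}\tau\Big(\frac{q_i}{\pi_i}-1\Big)+\frac{\kappa(1+\kappa)}2|h_i-\theta_i|^2.$$
Apply Lemma A.1 with $\varphi=\mathbf 1_{C_i}$ and $Q=\tau I$. By (5) and then (6), the second and fourth terms sum to at most
$$-\frac\kappa\tau\log\frac{p_i}{q_i}+\frac{\kappa^2}2|h_i-\theta_i|^2\ \le\ -\frac{\kappa(1-2\kappa)}\tau\log\frac{p_i}{q_i}+\frac{4\kappa^2}\tau\log\frac{r_i}{p_i}.$$
In the third term use $q_i/\pi_i-1\ge\log(q_i/\pi_i)$. The fitted probability $q_i$ then cancels. Since $\kappa'=\kappa(1-3\kappa)/\tau$, we obtain
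$$b_i\le\frac{\kappa^2}\tau\Big(4\log\frac{r_i}{p_i}-\log\frac{p_i}{\pi_i}\Big).\tag{7}$$

*Summing over candidates.* Put $M=\sum_iM_i$ and $L=\sum_iM_i\log(p_i/\pi_i)$. Jensen's inequality under $p$ gives $M\ge1$. Both $p$ and $r$ are probability vectors, so Jensen's inequality under the weights $M_i/M$ gives
$$\sum_iM_i\log\frac{p_i}{M_i}\le-M\log M\le0,\qquad\sum_iM_i\log\frac{r_i}{M_i}\le-M\log M\le0.$$
Because $M_i/p_i=(p_i/\pi_i)^\kappa$, these inequalities imply $L\ge0$ and $\sum_iM_i\log(r_i/p_i)\le\kappa L$. By (7), the drift of $M$ is at most
$$\frac{\kappa^2}\tau(4\kappa-1)L\le0.$$

*No exit.* Stop when $\min_i\pi_i$ first falls to $1/l$, or at $T$ if that comes earlier. The stopped $M$ is a non-negative local supermartingale, so its expectation is at most its initial value.

Each $p_i$ is continuous and positive on $[0,T]$, and $\kappa\ge\kappa(0)=\kappa_0>0$. On any path where $\pi$ exits by time $T$, the stopped values of $M$ therefore diverge as $l\to\infty$. Fatou's lemma shows that such paths have probability zero, and it gives the claimed bound at $T$. ∎

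**Proof of Theorem 3.1.** Take $\lambda=\varepsilon/3$ and uniform initial weights on the remaining candidates. Then $\kappa_0\le\lambda\alpha/(1-\varepsilon)$, and Proposition 4.1 gives
$$\mathbb EM_\lambda(p(T),\pi(T))\le N^{\kappa_0}\le k^{\lambda(1-\varepsilon)}.$$
Apply Lemma A.2 conditionally on the path. The index $J$ has law $\mathbb Ep(T)=p(0)$, which is the law of $I_\alpha$, and $\Pr[J\notin S]\le k^{-\lambda\varepsilon}=\delta$. Equation (1) follows.

For (2), the regret of $S\cup\{\text{pick}\}$ is at most
$$(\max_ix_i-x_J)+\mathbf 1\{J\notin S\}(\max_ix_i-x_{\rm pick}).$$
Take expectations and use Lemma A.3. ∎

**Proof of Corollary 4.2.** Here $\mu=0$ and every cell has positive volume. Before the projection of Section 4, the triple $(x,AW_1,AW_T/T)$ has the law of $(x,Y,\widehat R)$. The bridge on $[0,T]$ is independent of this triple. Since $\pi(T)$ is a function of the path,
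$$\mathcal I(I;x\mid\widehat R)=\mathcal I(I;u\mid W_{[0,T]})\le\mathbb E\,\mathrm{KL}\big(p(T)\,\|\,\pi(T)\big).$$
Let $\pi(0)$ be the marginal law of $I$. By Jensen's inequality and Proposition 4.1, applied given $u$, the right side is at most $\lambda^{-1}\mathbb E\log M_{\kappa_0}(p(0),\pi(0))$.

As $\lambda\to0$, the ratio $\kappa_0/\lambda$ tends to $\alpha$, and $\kappa_0^{-1}\log M_{\kappa_0}$ tends boundedly to $\mathrm{KL}(p(0)\|\pi(0))$. The mean of this limit is $\mathcal I(I;x)$. ∎

### A.3 Bounded scores

**Proof of Theorem 3.2.** We estimate the covariance on a pilot sample and run a discrete forecast for a smoothed pick. We then compare the smoothed pick with the true one.

*Parameters.* Choose $\eta\in(0,1)$ and $\lambda\in(0,1/4]$ so that $(\alpha+3\eta)/(1-3\lambda)\le\alpha+\varepsilon/4$. Put
$$n_0=\lceil\eta n\rceil,\qquad m_0=\Big\lfloor\frac n{1-\alpha}\Big\rfloor,\qquad m=\lceil(1+\eta)m_0\rceil,\qquad j_0=m-(n-n_0),$$
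$$\rho=\frac{\log N}n,\qquad\nu=\sqrt{3\rho/\eta},\qquad\beta=\Big(\frac{\lambda\varepsilon\rho}{4C_0}\Big)^{1/3},$$
where $C_0$ is the absolute constant in (10) below.

Since $U\le1$, enlarging $C$ lets us assume that $\rho$ is below any fixed threshold depending on $\alpha$ and $\varepsilon$. This also makes $n\ge(\log2)/\rho$ large. Using $j_0\ge\eta n$, we may therefore assume
$$\nu\le\beta\le\frac1{10},\qquad\frac1{j_0}\le\beta^2,\qquad\frac{j_0+1}{m+1}\le\alpha+3\eta.\tag{8}$$
All $O(\cdot)$ terms below have absolute constants.

*The pilot.* Let $\hat x$ and $\widehat\Sigma$ be the mean and covariance of the empirical law of the first $n_0$ vectors, and let $\Sigma$ be the true covariance. Apply Hoeffding's inequality to the at most $2N^2$ first and second moments. Except with probability $4N^{-4}\le1/N$,
$$\|\hat x-x\|_\infty\le\nu,\qquad\max_{a,b}|\widehat\Sigma_{ab}-\Sigma_{ab}|\le3\nu.$$
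Until the last step we condition on such a pilot. The box $\mathcal Z=\{z:\|z-\hat x\|_\infty\le\nu\}$ then contains $x$.

*Smoothing.* Let $\Phi(w)=\beta^{-1}\log\sum_ie^{\beta w_i}$ and $\varphi_i=\partial_i\Phi$. The softmax probabilities $\varphi_i$ are log-concave and sum to one. For $\gamma\sim\mathcal N(0,\widehat\Sigma)$ and real $j\ge0$, set
$$P_i(j,w)=\mathbb E\varphi_i(w+\sqrt j\gamma),\qquad V(j,w)=\mathbb E\Phi(w+\sqrt j\gamma).$$
Both satisfy the heat equation $\partial_j=\frac12\langle\widehat\Sigma,\nabla^2\rangle$.

We have $\partial_a\varphi_i=\beta\varphi_i(\mathbf 1\{a=i\}-\varphi_a)$. Iterating this identity shows that, for $1\le l\le4$, the absolute values of all spatial partial derivatives of order $l$ sum to $O(\beta^l)P_i$ for $P_i$, and to $O(\beta^{l-1})$ for $V$. In particular, $\|\nabla\log P_i\|_1\le2\beta$ and $\partial_j\log P_i=O(\beta^2)$. For $\|\zeta\|_\infty\le1$ and $j\ge1$, Taylor's theorem gives
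$$\frac{P_i(j-1,w+\zeta)}{P_i(j,w)}=1+\langle\nabla\log P_i,\zeta\rangle+\frac{\langle\zeta\zeta^\top-\widehat\Sigma,\nabla^2P_i\rangle}{2P_i}+O(\beta^3),\tag{9}$$
with the right side evaluated at $(j,w)$.

*The rule.* Set $\kappa_{j_0}=\lambda$. For $j>j_0$, writing $\kappa=\kappa_{j-1}$, define
$$\omega_j=\frac{1-2\kappa}j,\qquad\omega'_j=\frac{4\kappa^2}j,\qquad\kappa_j=\kappa\,\frac{1-\omega_j}{1-\omega'_j}.$$
If $\kappa\le1/4$, then
$$\frac1{\kappa_j}=\frac1\kappa\Big(1+\frac{1-2\kappa-4\kappa^2}{j-1+2\kappa}\Big)\ge\frac1\kappa\Big(1+\frac{1-3\kappa}j\Big).$$
Equivalently, $1/\kappa_j-3\ge(1+1/j)(1/\kappa-3)$. By induction every $\kappa_j$ is at most $\lambda$. Telescoping and using (8) gives $\kappa_m\le\lambda(\alpha+\varepsilon/4)$.

Start with $W=0$ and $\pi_i=1/N$. For $j=m,m-1,\dots,j_0+1$, let $z$ be the least-norm maximiser over $\mathcal Z$ of the concave function $\sum_i\pi_i\log P_i(j,W+jz)$. Put
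$$c=W+jz,\qquad q_i=P_i(j,c),\qquad\theta_i=\nabla\log P_i(j,c).$$
Read the next unused score vector $Z$, and update
$$\pi_i^+=(1-\omega_j)\,\pi_i\big(1+\langle\theta_i,Z-z\rangle\big)+\omega_jq_i,\qquad W^+=W+Z.$$
The weights stay positive for every pilot, because $|\langle\theta_i,Z-z\rangle|\le2\beta(1+\nu)<1/2$. At the end, form the list of Lemma A.2 with $k=\lceil N^{\alpha+\varepsilon}\rceil$, and add the pick from all $n$ vectors.

Since $x\in\mathcal Z$, optimality of $z$ gives $\sum_i\pi_i\langle\theta_i,x-z\rangle\le0$. Hence $\mathbb E\|\pi\|_1\le1$ at every step.

*One step of the mismatch.* Condition on the past, and abbreviate $\kappa=\kappa_{j-1}$, $\omega=\omega_j$ and $\omega'=\omega'_j$. Put $X=W+jx$ and $\zeta=Z-x$. Define $p_i$, $h_i$ and $r_i$ as in Lemma A.1 for the function $P_i(j,\cdot)$, with $Q=j\widehat\Sigma$. After the step, $p_i$ becomes $p_i^+=P_i(j-1,X+\zeta)$.

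Write $p_i^+=p_i(1+D)$ and $H=\langle\theta_i,Z-z\rangle$. By (8), (9) and the pilot bounds,
$$D=\langle h_i,\zeta\rangle+O(\beta^2),\qquad\mathbb ED=O(\beta^3),\qquad H=\langle\theta_i,\zeta\rangle+O(\beta^2).$$
Since $\omega\le\beta^2$, a second-order expansion gives
$$(1+D)^{1+\kappa}(1+H)^{-\kappa(1-\omega)}=1+(1+\kappa)D-\kappa H+\tfrac{\kappa(1+\kappa)}2(D-H)^2+O(\beta^3).$$
Also $\mathbb E(D-H)^2=|h_i-\theta_i|^2_{\widehat\Sigma}+O(\beta^3)$. For an absolute constant $C_0$, the expectation of the left side is therefore at most
$$\exp\Big(-\kappa\langle\theta_i,x-z\rangle+\tfrac{\kappa(1+\kappa)}2|h_i-\theta_i|_{\widehat\Sigma}^2+C_0\beta^3\Big).\tag{10}$$
Now $X-c=j(x-z)$. Applying (5) and then (6) bounds (10) by
$$e^{C_0\beta^3}(p_i/q_i)^{-\kappa\omega}(r_i/p_i)^{\omega'}.$$

The weighted arithmetic-geometric mean inequality gives $\pi_i^+\ge[\pi_i(1+H)]^{1-\omega}q_i^\omega$. As in the Gaussian proof, $q_i$ cancels:
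$$\mathbb E\big[(p_i^+)^{1+\kappa}(\pi_i^+)^{-\kappa}\big]\le e^{C_0\beta^3}\,r_i^{\omega'}\big(p_i^{1+\kappa_j}\pi_i^{-\kappa_j}\big)^{1-\omega'}.$$
Hölder's inequality and $\sum_ir_i=1$ yield
$$\mathbb EM_{\kappa_{j-1}}(p^+,\pi^+)\le e^{C_0\beta^3}M_{\kappa_j}(p,\pi)^{1-\omega'}.$$

The initial mismatch is at most $N^{\kappa_m}$, a bound that is at least one. Iterating with Jensen's inequality, the final vectors satisfy
$$\mathbb EM_\lambda(p,\pi)\le e^{C_0n\beta^3}N^{\kappa_m}\le N^{\lambda(\alpha+\varepsilon/2)}.$$
Let $J$ be the index of Lemma A.2 for these vectors. Splitting on whether $\|\pi\|_1\le N^{\varepsilon/4}$ gives
$$\Pr[J\notin S]\le N^{-\varepsilon/4}+N^{-\lambda\varepsilon/4}.\tag{11}$$

*From the smoothed pick to the true pick.* Let $\Xi$ be the sum of the $n-n_0$ centred vectors read by the forecast. Let $\Xi_0$ be a sum of $m_0$ fresh centred vectors, and put $s=\sqrt{m/m_0}\le\sqrt3$. Define the convex functions
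$$\Psi(a)=\mathbb EV(j_0,ax+\Xi),\qquad F(a)=\mathbb E\max_i(ax+s\Xi_0)_i.$$
The final value of $X$ is $mx+\Xi$, so $\Psi'(m)=\mathbb Ex_J$.

For $y\in\{1,s\}$ and $j\ge y^2$, Taylor's theorem, the derivative bounds on $V$ and the pilot bounds give
$$\mathbb EV(j-y^2,w+y\zeta)=V(j,w)+O(\beta^2).$$
By telescoping, both $\Psi(a)$ and $\mathbb E\Phi(ax+s\Xi_0)$ lie within $O(m\beta^2)$ of $V(m,ax)$. Since $0\le\Phi-\max\le\beta^{-1}\log N$,
$$\sup_a|F(a)-\Psi(a)|\le O(m\beta^2)+\beta^{-1}\log N=:\Gamma.$$

Put $a_0=sm_0$. The maximiser $I$ of $a_0x+s\Xi_0$ is the pick from $m_0$ score vectors. Evaluating the maximum in $F(m)$ at $I$, and then using the convexity of $\Psi$, gives
$$(m-a_0)\,\mathbb Ex_I\le F(m)-F(a_0)\le\Psi(m)-\Psi(a_0)+2\Gamma\le(m-a_0)\,\mathbb Ex_J+2\Gamma.$$
Here $m-a_0\ge m(1-(1+\eta)^{-1/2})\ge\eta m/4$. For a constant $C'$ depending only on $\alpha$ and $\varepsilon$, it follows that
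$$\max_ix_i-\mathbb Ex_J\le\Delta^{(m_0)}+\frac{8\Gamma}{\eta m}\le\Delta^{(m_0)}+C'\rho^{2/3}.\tag{12}$$

*Removing the conditioning.* By (11), the event that the pilot fails or $J\notin S$ has probability at most $\min\{1,3N^{-\lambda\varepsilon/4}\}$. Off this event the list does at least as well as $J$, and on it the list does at least as well as the pick. Hoeffding's lemma lets us apply Lemma A.3 with $\sigma=n^{-1/2}$. Adding that bound to (12) proves (3) with $c_0=\lambda\varepsilon/8$. ∎

### A.4 Lower bounds

**Proof of Theorem 5.1.** All three instances hide one good candidate. Let $J$ be uniform, and let its gold exceed a common baseline by $\ell$. Suppose that, given $J$, the candidates' scores are independent, with law $Q'$ for candidate $J$ and law $Q$ for the others. Let $\Lambda$ be $dQ'/dQ$ at the scores of candidate $J$, with value $\infty$ on the singular part.

Run the procedure while answering every query with the baseline. The queried candidates and the returned candidate form a list $\mathcal L$ of size at most $k+1$, determined by the scores and the procedure's randomness. The real run can return $J$ only if $J\in\mathcal L$. Changing measure to $Q^{\otimes N}$ on $\{\Lambda\le\Lambda_0\}$ gives, for every $\Lambda_0>0$,
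$$\Pr[\text{return }J]\le\Pr[\Lambda>\Lambda_0]+\Lambda_0\frac{k+1}N.\tag{13}$$
For parts 1 and 2, choose $\eta>0$ with $(1+\eta)^2(1-\alpha)<1-\alpha+\varepsilon/2$, and take $\Lambda_0=N^{1-\alpha+\varepsilon/2}$. The last term of (13) then tends to zero.

*Part 1.* Take $\ell=(1+\eta)\sqrt{2(1-\alpha)\log N}$. A union bound gives $\Pr[I_\alpha=J]\to1$ for each value of $J$. Since $\log\Lambda\sim\mathcal N(\ell^2/2,\ell^2)$, the first term of (13) also tends to zero. Some value of $J$ is therefore returned with probability $o(1)$.

*Part 2.* Use independent Bernoulli coordinates with mean $1/2$, except for mean $1/2+\ell$ at $J$, where
$$\ell=(1+\eta)\sqrt{\frac{\log N}{2m_0}},\qquad m_0=\Big\lfloor\frac n{1-\alpha}\Big\rfloor.$$
Compare each average of $m_0$ scores with $1/2+(1+\eta/2)\sqrt{\log N/(2m_0)}$. By Hoeffding's inequality, the pick differs from $J$ with probability at most $N^{-\eta}+N^{-\eta^2/4}$. Thus $\Delta^{(m_0)}=o(\ell)$.

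With $n$ vectors, $\log\Lambda$ has variance $O(\log N)$ and mean
$$(2+o(1))\,n\ell^2=\big((1+\eta)^2(1-\alpha)+o(1)\big)\log N.$$
By Chebyshev's inequality and (13), the procedure has expected regret $(1-o(1))\ell$ for some value of $J$.

*Part 3.* Draw $v_1,\dots,v_N$ independently and uniformly from the unit sphere in $\mathbb R^d$, with $d\ge3$. For an independent standard Gaussian vector $g$, let
$$\xi_i=\langle v_i,g\rangle,\qquad\ell=\sqrt{(1-\alpha/2)d}.$$
Given $g$, the residuals are i.i.d. with a positive density on $(-|g|,|g|)$. Equation (13) therefore applies conditionally on $g$, and we average it over $g$.

The variable $\xi_J$ is standard normal, and $|g|/\sqrt d\to1$ in probability. We can thus fix $d$, depending only on $\alpha$ and $\delta$, so that each of the events
$$\sqrt{1-\alpha}\,(|g|+|\xi_J|)<\ell,\qquad\ell+\xi_J<|g|$$
fails with probability at most $\delta/8$. The first event implies $I_\alpha=J$, and the second implies $\Lambda<\infty$.

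Choose $\Lambda_0$, independently of $N$, so that $\Pr[\Lambda>\Lambda_0]\le\delta/4$, and put $c_1=\delta/(4\Lambda_0)$. For $k+1\le c_1N$,
$$\Pr[I_\alpha\ne J]+\Pr[\text{return }J]\le\delta.$$
Some realisation of $(v_1,\dots,v_N,J)$ satisfies the same inequality. For that realisation the gold is fixed, and the residual is Gaussian with covariance $\Sigma_{ij}=\langle v_i,v_j\rangle$, whose diagonal entries equal one. ∎
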